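# The Label Cost of Online Mode in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch active learner sees all of its unlabeled data before requesting any label. An online learner must decide about each point on arrival. Suppose a batch learner solves a problem on a finite domain with $m$ points and $\operatorname{polylog} m$ labels. Give an online learner $m\operatorname{polylog} m$ points, twice the excess error, and a slightly larger constant failure probability. We determine its worst-case label requirement up to polylogarithmic factors.

If the marginal distribution is unknown and may be correlated with the target, the answer is $m$, even without noise. If the marginal is known, the answer is $\sqrt m+\nu m$, where $\nu$ bounds the error of the best hypothesis. The lower bounds survive a lookahead of $m/\operatorname{polylog} m$ points. With the whole sequence visible in advance, however, $\operatorname{polylog} m$ labels suffice, even when they must be requested in order of arrival. The upper bounds ignore computation. The hard problems promise structure in the labels, so their batch learners need not tolerate arbitrary noise.

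## 1 Introduction

We describe two modes of active learning and summarize our bounds on the gap between them.

### 1.1 Batch and Online Mode

Hsu's dissertation [Hsu10] develops three agnostic relatives of the CAL algorithm [CAL94]: Agnostic CAL, Oracular CAL, and IWAL-CAL. All of them work in *online mode*, so a label that is passed up is lost. Section 4.2.4 of the dissertation contrasts this with *batch mode*, where a learner can weigh each query against all the others available. It leaves open whether the $A^2$ algorithm, in either of its two forms, makes full use of that freedom.

Behind this lies a question about all algorithms: how much is the freedom worth? An answer limits what can be gained by redesigning the thresholds, weights, or oracles of an online algorithm.

### 1.2 A Motivating Example

Suppose that exactly one of $K$ equally likely points is positive. Finding it by direct search takes about $K$ labels.

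Now add a region of mass about $1/K$ that contains about $K^2$ matched pairs of points. Each label in this region looks like a coin toss, but the two labels of a pair together reveal one bit of the positive point's name. By the birthday paradox, a sample of size $m\approx K^2$ contains complete pairs (we ignore logarithms here). A batch learner queries a few of them and is done.

An online learner must pay for the first member of a pair before knowing whether the second will come. The second comes with probability about $1/K$, so this route also costs about $K\approx\sqrt m$ labels.

One might expect larger tuples or adaptive clues to widen the gap. We prove that they cannot when the marginal is known. When it is unknown, the pairs can be disguised as ordinary points, and the gap becomes as large as possible.

### 1.3 Literature Review

The closest work is that of Sabato and Hess [SH16]. They emulate any batch learner that uses $m$ points and $q$ labels by an online learner that uses $q$ labels and $m^{O(q)}$ points in expectation. They also show that exact emulation requires an exponential dependence on $q$. For binary classification, they give a problem on which matching the batch guarantee takes $\Omega(qm/\log q)$ points. This is a polylogarithmic overhead when $q=\operatorname{polylog} m$, and they raise the question of what larger label budgets can achieve. The journal version [SH18] introduces the *precognitive* model, which we call full lookahead. Earlier, Gonen, Sabato, and Shalev-Shwartz [GSS13] showed that a particular batch algorithm can outperform CAL.

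Informative points of small total mass appear in the work of Dasgupta [Das05]. Katz-Samuels, Mason, Jamieson, and Nowak [KMJN21] prove a different logarithm-versus-square-root gap, between realizable and agnostic learners that both work in batch mode. Frieze, Krivelevich, and Michaeli [FKM22] study an analogous trade-off between time and budget for buying edges of a random graph online.

### 1.4 Summary of Contributions

Consider problems on finite domains that a batch learner solves with $m$ points, $\operatorname{polylog} m$ labels, excess error $\epsilon$, and failure probability $1/10$. Allow a second learner excess error $2\epsilon$, failure probability $1/5$, and $n=m\ln^a m$ points, for a sufficiently large constant $a$. Up to polylogarithmic factors, its worst-case label requirement is as follows.

| Learner | Marginal | Labels | Source |
|---|---|---|---|
| Online | Unknown, may depend on the target | $m$ | Theorem 2.3 |
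| Online | Known; noise level at most $\nu\le 1/4$ | $\sqrt m+\nu m$ | Theorems 2.1, 2.2, 3.1 |
| Full lookahead | Either | $1$ | Theorem 4.1 |

The upper bound in the first row is trivial: query $m$ labels and run the batch learner. Section 2 proves the lower bounds, which hold even with lookahead $m^2/(n\ln^2 m)$. Sections 3 and 4 prove the other two upper bounds by transforming an arbitrary batch learner. Neither bound depends on the VC dimension or the disagreement coefficient, and neither transformation is claimed to be computationally efficient.

### 1.5 Learning Framework

Let $\mathcal X$ be finite. A *problem* consists of a class $\mathcal H$ of classifiers $\mathcal X\to\{\pm1\}$ and a family $\mathcal P$ of distributions on $\mathcal X\times\{\pm1\}$. Write $\operatorname{err}_P(g):=P(g(X)\ne Y)$. A classifier $g$ is *$\epsilon$-good* for $P$ if
$$\operatorname{err}_P(g)\le\min_{h\in\mathcal H}\operatorname{err}_P(h)+\epsilon .$$
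The *noise level* is $\sup_{P\in\mathcal P}\min_{h\in\mathcal H}\operatorname{err}_P(h)$, and the problem is *realizable* if this is zero. It has a *known marginal* if all members of $\mathcal P$ have the same marginal on $\mathcal X$.

A learner with $n$ points receives iid examples $(X_1,Y_1),\dots,(X_n,Y_n)$ with the labels hidden.

- A *batch* learner sees all the $X_t$ and queries labels adaptively in any order.
- A learner with *lookahead $w$* decides whether to query $Y_t$ in the order $t=1,\dots,n$. It makes each decision knowing the points $X_u$ with $u\le t+w$ and the labels already queried. It is *online* if $w=0$ and has *full lookahead* if $w=n$.

Learners know the problem, may be randomized, have unlimited time and memory, and may return any classifier. Label budgets hold on every run. A learner *$(\epsilon,\delta)$-learns* if, for every $P\in\mathcal P$, its output is $\epsilon$-good with probability at least $1-\delta$. We may assume that a batch learner with $m$ points and $q$ labels queries exactly $q$ distinct examples, where $1\le q\le m$.

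## 2 Lower Bounds

We construct three problems that are easy in batch mode and hard with limited lookahead.

### 2.1 Sharing a Secret

Throughout this section $m$ is sufficiently large, and asymptotic statements are uniform in the other parameters. We fix $n\ge m$ and set
$$w:=\Big\lfloor \frac{m^2}{n\ln^2m}\Big\rfloor .$$

The construction takes an integer $1\le b\le m/\ln^2m$ and a mass $\gamma\in[\ln^2m/m,\,1/4]$. Let $K=2^\ell$ satisfy $16b\le K<32b$, and put
$$\epsilon:=\frac1{4K},\qquad \psi:=\ell\ln(20\ell),\qquad M:=\Big\lfloor\frac{\gamma^2m^2}{64\ell\psi}\Big\rfloor,\qquad p:=\frac{\gamma}{2\ell M}.$$
Then $\ell\le\log_2m$, $\psi=O(\ln m\ln\ln m)$, and $M\ge1$. Hence
$$Mm^2p^2\ge16\ln(20\ell),\qquad p\le\frac{64\psi}{\gamma m^2},\qquad mp=o(1).\tag{2.1}$$

A *slot* is a pair $(j,i)\in[\ell]\times[M]$. It has two *shares*, $(j,i,0)$ and $(j,i,1)$. Given a *secret* $s\in\{0,1\}^\ell$ and a *pad* $r\in\{0,1\}^{\ell\times M}$, the share $(j,i,a)$ has label
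$$(-1)^{r_{j,i}+as_j}.\tag{2.2}$$
The two labels in slot $(j,i)$ multiply to $(-1)^{s_j}$.

**Lemma 2.1.** *Make $m$ independent draws, each producing any given share with probability $p$. With probability at least $0.95-2/m$, for every $j$ both shares of some slot $(j,i)$ are drawn.*

*Proof.* First let the number of draws be Poisson with mean $m/2$. Shares then appear independently, each with probability $1-e^{-mp/2}\ge mp/4$. By (2.1), the failure probability is at most $\ell\exp(-Mm^2p^2/16)\le1/20$. By Chebyshev's inequality, the Poisson variable exceeds $m$ with probability at most $2/m$. □

### 2.2 Known Marginal

Let $\mathcal X$ consist of the shares and $K$ further points, called *cells*, which are named by $\{0,1\}^\ell$. The marginal gives mass $p$ to each share and $(1-\gamma)/K$ to each cell. Let $h_{s,r}$ label the shares by (2.2), cell $s$ by $+1$, and the other cells by $-1$.

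**Lemma 2.2.** *Let $s$ be uniform. Independently, let the bits of $r$ be uniform and $b$-wise independent. Label the data by $h_{s,r}$. A learner with $n$ points, lookahead $w$, and $b$ labels returns a classifier that is correct on every cell with probability at most*
$$\frac18+\frac{64\psi n}{m^2}\Big(w+\frac b\gamma\Big).$$

*Proof.* Define a *null experiment* in which every cell is labeled $-1$ and each slot has an independent fair coin that labels both of its shares. This experiment does not involve $s$.

In the real experiment at most $b$ slots are touched. So for every $s$, the first label read in each slot is a fresh fair coin. We can therefore couple the experiments to agree until the learner queries cell $s$ or queries both shares of a slot.

In the null experiment at most $b$ cells are queried, and the output is correct on all cells for at most one value of $s$. The probability that $s$ is one of these $b+1$ values is at most $1/8$.

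Querying both shares of a slot requires times $t<t'$ such that $Y_t$ is queried and $X_{t'}$ is the partner of $X_t$. Pairs with $t'\le t+w$ contribute probability at most $nw\gamma p$. If $t'>t+w$, then $X_{t'}$ is independent of $X_t$ and the decision at time $t$ taken together. Such pairs contribute at most $np\sum_t\Pr(Y_t\text{ is queried})\le npb$. Now apply (2.1). □

**Theorem 2.1.** *Suppose $b:=\lfloor m/(\sqrt n\ln m)\rfloor\ge1$. There are $\epsilon>0$ and a realizable problem with known marginal and $\ln|\mathcal H|=O(b\ln m)$ such that:*

1. *A batch learner with $m$ points and $2\log_2m$ labels $(\epsilon,1/10)$-learns.*
2. *No learner with $n$ points, lookahead $w$, and $b$ labels $(2\epsilon,3/4)$-learns.*

*Proof.* Take $\gamma:=1/(8K)$. To generate a pad, choose a random polynomial of degree less than $b$ over a field of size $2^k\in[\ell M,2\ell M)$. Evaluate it at $\ell M$ distinct places and keep one bit of each value. These bits are uniform and $b$-wise independent, and at most $(2\ell M)^b$ pads arise. Let $\mathcal H$ consist of the $h_{s,r}$ with such pads, and allow any of them as the target.

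By Lemma 2.1, a batch learner finds $s$ from $2\ell$ labels with probability at least $9/10$. Any hypothesis with secret $s$ has error at most $\gamma\le\epsilon$.

Each cell has mass greater than $2\epsilon$, so a $2\epsilon$-good classifier is correct on every cell. Also $b/\gamma\le256b^2\le256m^2/(n\ln^2m)$. Lemma 2.2 thus bounds the average success probability by $1/8+O(\psi/\ln^2m)<1/4$. □

On this problem, $3K<96b$ random points include cell $s$ with probability more than $9/10$. Every hypothesis consistent with their labels is then $\epsilon$-good. So CAL is optimal here, up to a constant factor, among online learners with $n$ points. When $n=m\operatorname{polylog}m$, a batch learner nonetheless uses exponentially fewer labels.

With noise, the shares can be given more mass.

**Theorem 2.2.** *Let $\nu\le1/4$, and suppose $b:=\lfloor\nu m^2/(n\ln^2m)\rfloor\ge1$. There are $\epsilon>0$ and a problem with known marginal and noise level at most $\nu$ for which conclusions 1 and 2 of Theorem 2.1 hold.*

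*Proof.* Take $\gamma:=\nu$, and let $\mathcal P$ allow every labeling $h_{s,r}$. Let $\mathcal H$ consist of the classifiers $c_s$, where $c_s$ is positive only on cell $s$. Then $c_s$ is optimal in $\mathcal H$ and has error at most $\nu$. Lemma 2.1 gives the first conclusion.

For the second, let $s$ and $r$ be uniform. By Lemma 2.2, the output $g$ is correct on all cells with probability at most $1/8+o(1)$. If it errs on a cell, its excess error is at least $3/(4K)-G$, where
$$G:=p\sum_{\text{shares }x:\ g(x)=+1}h_{s,r}(x).$$
So it suffices to show that $\Pr(G\ge1/(4K))=o(1)$.

Condition on $s$ and on the learner's data, answers, and coins. The touched slots contribute at most $2bp$ to $G$. The other slots contribute independent mean-zero terms of total variance at most $4p^2\ell M=2p\nu$. By (2.1), the definition of $b$, and $K\le32m/\ln^2m$, both $Kbp$ and $K^2p\nu$ are $O(\psi/\ln^4m)$. Chebyshev's inequality finishes the proof. □

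### 2.3 Unknown Marginal

We now hide the shares among ordinary points, so that a slot can be recognized from unlabeled data only after it has been drawn twice.

**Theorem 2.3.** *Suppose $b:=\lfloor m^4/(n^3\ln^3m)\rfloor\ge1$. There are $\epsilon>0$ and a realizable problem with $\ln|\mathcal H|=O((n/m)^6\ln^7m)$ for which conclusions 1 and 2 of Theorem 2.1 hold. In this problem the marginal is unknown and correlated with the target.*

*Proof.* Take $\gamma:=1/(8K)$. An *address* is a pair consisting of a cell in $\{0,1\}^\ell$ and a tag in $[m^5]$. A point is a triple $(A,j,a)$, with $A$ an address, $j\in[\ell]$, and $a\in\{0,1\}$. Let $c_s$ be positive exactly on the points whose cell is $s$. Let $\mathcal H$ contain every classifier that differs from some $c_s$ on at most $2\ell M$ points. Then $\ln|\mathcal H|=O(\ell M\ln m)=O((m/b)^2\ln m)$, as required.

A member of $\mathcal P$ is specified by $s$, $r$, and distinct addresses $A_{j,i}$ for the slots. The share $(j,i,a)$ is placed at the point $(A_{j,i},j,a)$ and labeled by (2.2). All other points are labeled by $c_s$. A draw is a uniform share with probability $\gamma$, and a uniform point of $\mathcal X$ otherwise. Shares make up a fraction $M/(Km^5)=o(1/K)$ of $\mathcal X$, so $c_s$ is $\epsilon$-good.

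*The batch learner.* For each $j$, it queries two points of the form $(A,j,0)$ and $(A,j,1)$ and reads off $s_j$. It returns $c_s$. Lemma 2.1 supplies such pairs. The probability that two non-shares in the sample form such a pair is $o(1)$. This proves the first conclusion.

*The lower bound.* Under the uniform distribution on $\mathcal X$, a $2\epsilon$-good classifier is within distance $2\epsilon/(1-\gamma)+o(1/K)<1/K$ of $c_s$. Distinct $c_s$ are at distance $2/K$. So each output can succeed for at most one secret.

Choose $s$, $r$, and the slot addresses independently and uniformly. Generate $X_t$ as follows. Draw $J_t\in[\ell]$ and $a_t\in\{0,1\}$ uniformly. Let $I_t=0$ with probability $1-\gamma$, and otherwise let $I_t$ be uniform in $[M]$. Use a fresh uniform address if $I_t=0$, and use $A_{J_t,I_t}$ if not.

In the null experiment, a query is answered by $-1$ when $I_t=0$, and by a fair coin attached to the slot otherwise. We bound the probabilities of four events in this experiment.

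(a) *Two independently chosen addresses coincide.* There are at most $n+\ell M\le2m^2$ of them, so this has probability $o(1)$.

(b) *Some slot is drawn three times.* By (2.1), this has probability at most
$$n^3\gamma(2p)^2=O(n^3b\psi^2/m^4)=O(\psi^2/\ln^3m)=o(1).$$

(c) *Some slot is drawn at two times at most $w$ apart.* This has probability at most $2nw\gamma p=o(1)$.

(d) *There is a blind hit.* This means that some $Y_t$ is queried, $I_t\ne0$, and the slot $(J_t,I_t)$ has no other draw up to time $t+w$.

To bound (d), fix $t$. Condition on $J_t$ and on all $(J_u,I_u)$ with $u\le t+w$ and $u\ne t$. Call $i$ *unused* if the slot $(J_t,i)$ is absent from these draws. Whether $I_t$ equals $0$ or an unused value, the address of $X_t$ is uniform and independent of everything else the learner has seen. The probability of querying $Y_t$ is therefore the same in all these cases. Unused values have total probability at most $\gamma$, while $0$ has probability $1-\gamma$. Summing over $t$ gives
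$$\Pr(\text{blind hit})\le\frac{\gamma}{1-\gamma}\sum_t\Pr(Y_t\text{ is queried})\le\frac{b\gamma}{1-\gamma}\le\frac1{127}.$$

If both shares of a slot are queried and neither (b) nor (c) occurs, then the earlier query is a blind hit. Now couple the real and null experiments as in Lemma 2.2. Outside (a)–(d), they agree unless a point in cell $s$ is queried. Hence the probability that the slot addresses are distinct and the learner succeeds is at most
$$\frac{b+1}K+\frac1{127}+o(1)<\frac15 .$$
The slot addresses are distinct with probability $1-o(1)$. So the success probability is below $1/4$ for some $P\in\mathcal P$. □

### 2.4 Discussion

These theorems apply to CAL, Agnostic CAL, Oracular CAL, and IWAL-CAL under any change of query rule or output rule. They also apply to the sampling form of $A^2$ (Algorithm 2.3 of [Hsu10]) when it is limited to $n$ draws, since it accepts or rejects each draw at once.

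For $n=m\operatorname{polylog}m$, the class in Theorem 2.3 has polylogarithmic VC dimension. Even so, an online learner needs a label budget within a polylogarithmic factor of its entire data set.

## 3 Reduction to Online Mode

We show that Theorems 2.1 and 2.2 describe the worst case when the marginal is known.

### 3.1 Algorithm

Fix a problem with known marginal $\mu$. Let $\mathcal A$ be a batch learner with $m$ points and $q$ labels that $(\epsilon,\delta)$-learns it, and let $\eta\in(0,1/2]$. For now, suppose we have a reference classifier $f$, and suppose $P$ is drawn from a known, finitely supported prior $\pi$ on $\mathcal P$. Both assumptions will be removed in Theorem 3.1.

The algorithm works in $q$ rounds and queries every label that has a noticeable chance of contradicting $f$. It never runs $\mathcal A$, which enters only in the analysis.

> **Algorithm 3.1**
>
> Notes: $B:=\lceil qm/\eta^2\rceil$ and $\tau:=\eta/q$.
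>
> Initialize: $\pi_1:=\pi$.
>
> For $j=1,\dots,q$:
>
> 1. Read a block of $B$ points. Query a point $x$ if and only if $\sum_P\pi_j(P)\,P(Y\ne f(x)\mid X=x)>\tau$.
> 2. Set $\pi_{j+1}(P)\propto\pi_j(P)\prod P(y\mid x)$, where the product is over the examples queried in this block.
>
> Return: a classifier with the largest $\pi_{q+1}$-probability of being $\epsilon$-good.

### 3.2 Correctness Analysis

The first lemma says that the queries of $\mathcal A$ can be hidden in the stream, in the right order, with little effect on its distribution.

**Lemma 3.1.** *Fix $P$. Let $Z_1,\dots,Z_q$ be the labeled examples that $\mathcal A$ queries, in order, on an iid sample of size $m$. Independently draw $q$ blocks of $B$ iid examples. For each $j$, overwrite an independent uniform position of block $j$ with $Z_j$. The result is within total variation distance $\eta$ of an iid sequence.*

*Proof.* For $S\subseteq[q]$, let $g_S$ be the density of $(Z_j)_{j\in S}$ with respect to $P^{|S|}$. A union bound over the distinct sample positions of these examples gives $g_S\le m^{|S|}$. Hence $\mathbb E g_S^2\le m^{|S|}$ under $P^{|S|}$.

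The density of the modified sequence with respect to an iid sequence $W$ is $\Lambda=\mathbb E_T\,g_{[q]}(W_T)$, where $T$ picks a uniform position in each block. Suppose $T$ and $T'$ agree in exactly the blocks of $S$. Integrating out the other positions gives $\mathbb E_W[g_{[q]}(W_T)g_{[q]}(W_{T'})]=\mathbb Eg_S^2$. For independent $T$ and $T'$, each block lies in $S$ independently with probability $1/B$. Therefore
$$\mathbb E\Lambda^2\le\mathbb E\,m^{|S|}\le(1+m/B)^q\le e^{\eta^2}\le1+2\eta^2.$$
The total variation distance is at most $\frac12\sqrt{\mathbb E\Lambda^2-1}\le\eta$. □

**Lemma 3.2.** *If $P\sim\pi$, then Algorithm 3.1 returns an $\epsilon$-good classifier with probability at least $1-\delta-3\eta$.*

*Proof.* We compare the actual run with two other experiments. In both, draw $P\sim\pi$. Independently of $P$, draw the coins of $\mathcal A$ and an unlabeled sample from $\mu^m$ for it.

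In round $j$, let $x_j$ be the point that $\mathcal A$ asks about. Form block $j$ by inserting $x_j$ at a uniform position among $B-1$ fresh draws from $\mu$. Draw the labels of the block independently from $P(\cdot\mid x)$, and let $y_j$ be the label of the inserted point. Algorithm 3.1 processes the block. The experiments differ in the answer given to $\mathcal A$.

- In the *planted* experiment, the answer is $y_j$.
- In the *imputed* experiment, the answer is $y_j$ if Algorithm 3.1 queried it, and $f(x_j)$ otherwise.

In the planted experiment, $\mathcal A$ runs on a genuine iid sample whose labels are drawn on demand. It therefore succeeds with probability at least $1-\delta$.

In the imputed experiment, call everything *visible* except $P$ and the labels that Algorithm 3.1 did not query. Since $\mu$ does not depend on $P$, the likelihood of the visible data depends on $P$ only through the factors $P(y\mid x)$ of the queried examples. This has two consequences.

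First, just before the labels of block $j$ are drawn, the conditional law of $P$ given the visible data is $\pi_j$. By the query rule, the answer in round $j$ differs from $y_j$ with probability at most $\tau$. So the two experiments can be coupled to coincide with probability at least $1-q\tau=1-\eta$. In particular, $\mathcal A$ succeeds in the imputed experiment with probability at least $1-\delta-\eta$.

Second, the final conditional law of $P$ is $\pi_{q+1}$, and the output of $\mathcal A$ is visible. Algorithm 3.1 maximizes the probability of success under this law. So it too succeeds in the imputed experiment with probability at least $1-\delta-\eta$.

Returning to the planted experiment costs another $\eta$. By Lemma 3.1, applied for each $P$, passing to the actual run costs one more. □

### 3.3 Label Complexity Analysis

**Lemma 3.3.** *Fix $f$ and $\rho>0$. There is an online learner with $qB$ points and at most $q^2B\rho/\eta^2$ labels that has the following property. For every $P\in\mathcal P$ with $\operatorname{err}_P(f)\le\rho$, its output is $\epsilon$-good with probability at least $1-\delta-4\eta$.*

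*Proof.* Let $\pi$ be a finitely supported prior on such distributions. In the actual run, the quantity compared with $\tau$ is the conditional probability that the current label contradicts $f$. Its mean is at most $\rho$. By Markov's inequality, the expected number of queries is at most $qB\rho/\tau$. Aborting when the stated budget would be exceeded therefore costs at most $\eta$ in success probability.

Thus for every such prior, some deterministic learner within the budget has average success probability at least $1-\delta-4\eta$. There are finitely many deterministic learners because $\mathcal X$ is finite. For any finite set of distributions, the minimax theorem gives a mixture of learners that attains this probability on each of them. The mixtures form a compact set, and each distribution imposes a closed condition. So one mixture works for all of them. □

It remains to find a reference classifier cheaply.

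**Theorem 3.1.** *Consider a problem with known marginal and noise level at most $\nu$. Suppose a batch learner with $m$ points and $q$ labels $(\epsilon,\delta)$-learns it, where $\delta\le1/2$. Then for every $\eta\in(0,1/2]$, an online learner $(2\epsilon,\delta+6\eta)$-learns it with*
$$O\Big(\frac{q^2m}{\eta^2}\Big)\text{ points}\qquad\text{and}\qquad O\Big(\frac{q^3(\sqrt m+\nu m)}{\eta^4}\Big)\text{ labels}.$$

*Proof.* Let $\Delta:=\max(\nu,\epsilon,1/\sqrt m)$. Read $m$ points without querying, draw the coins of $\mathcal A$, and record its outputs for all $2^q$ answer sequences. One of these sequences is the true one. Repeat this $\lceil\log_2(1/\eta)\rceil$ times to get a list $\mathcal L$. With probability at least $1-\eta$, the list contains an $\epsilon$-good classifier $f_0$, whose error $e_0$ is at most $2\Delta$.

Query the next $k:=\lceil24\ln(|\mathcal L|/\eta)/\Delta\rceil$ labels, and let $f$ minimize the empirical error over $\mathcal L$. Note that $k=O((q+\ln(1/\eta))\sqrt m)$. By Chernoff bounds, each of the following events has probability at most $e^{-k\Delta/24}$:

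- $f_0$ has empirical error at least $e_0+\Delta/2$;
- a given classifier with error above $e_0+\Delta$ has empirical error at most $e_0+\Delta/2$.

So with overall probability at least $1-2\eta$, the classifier $f$ is $(\epsilon+\Delta)$-good and has error at most $3\Delta$.

If $\Delta=\epsilon$, return $f$. Otherwise $m\Delta\le\sqrt m+\nu m$, and we run the learner of Lemma 3.3 on fresh points with $\rho=3\Delta$. □

### 3.4 Discussion

The proof explains the square root. Ignore noise and factors of $q$. Choosing from the list costs $1/\epsilon$ labels, and querying every doubtful point costs $m\epsilon$. The smaller of these never exceeds $\sqrt m$, and the example of Section 1.2 makes them equal.

The known marginal is used to ensure that future unlabeled points say nothing about the current label. Theorem 2.3 shows that this assumption cannot be dropped.

### 3.5 Bibliographic Notes

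Lemma 3.1 and Lemma 4.2 below are standard second-moment calculations for planted structures; see [MNSZ22] for their connection to spread measures. Querying by posterior uncertainty goes back to query-by-committee [FSST97]. Enumerating answer sequences is related to the counting argument of [KMT93] and the reduction of [HKLM22].

## 4 Reduction to Full Lookahead

We show that seeing the unlabeled data in advance recovers nearly all of the batch advantage.

### 4.1 Introduction

Lemma 3.1 does not by itself give an algorithm with few labels. A first query may be useful only because certain other points happen to be present, and which points matter may depend on labels not yet seen. Our remedy is to accompany each query with the points whose presence it makes unexpectedly likely. We will see that there are only logarithmically many of these per query, on average.

### 4.2 Revealing a Random Pool

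Fix labeled examples $z_1,\dots,z_n$, and fix the coins of a batch learner $\mathcal A$ with $m$ points and $q$ labels. A *pool* is a sequence of $m$ distinct indices in $[n]$, and it specifies an input to $\mathcal A$. Let $\Omega_0$ be the set of all pools, and let $\alpha:=m/n\le1/2$.

Say that a set of pools is *spread outside* $F\subseteq[n]$ if each $J\subseteq[n]\setminus F$ is contained in at most a $(2\alpha)^{|J|}$ fraction of them. A uniform pool contains $J$ with probability at most $\alpha^{|J|}$, so $\Omega_0$ is spread outside $F_0:=\emptyset$.

We maintain a pair $(\Omega_j,F_j)$ with three properties:

- Every pool in $\Omega_j$ contains $F_j$.
- The first $j$ queries of $\mathcal A$ are the same for all pools in $\Omega_j$, and they lie in $F_j$.
- $\Omega_j$ is spread outside $F_j$.

Given $(\Omega_{j-1},F_{j-1})$, partition $\Omega_{j-1}$ into *pieces* as follows. First split it into classes according to the index $i\in[n]$ of the $j$th query. For each class $C$, let $F:=F_{j-1}\cup\{i\}$ and $R:=C$. Then repeat these steps until $R$ is empty.

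1. By a fixed rule, choose an inclusion-maximal $J\subseteq[n]\setminus F$ that is contained in at least a $(2\alpha)^{|J|}$ fraction of the pools in $R$. (The empty set qualifies.)
2. Remove the pools containing $J$ from $R$. They form a piece, with associated set $F\cup J$.

By maximality of $J$, each piece is spread outside its associated set. The partition depends only on the unlabeled points and the first $j-1$ answers.

In the *ideal process*, we draw a uniform pool $U$. We let $\Omega_j$ be the piece containing $U$, and $F_j$ its associated set. Given the first $j$ steps, $U$ is uniform on $\Omega_j$.

**Lemma 4.1.** *In the ideal process, $\mathbb E|F_q|\le q\log_2(8n)$.*

*Proof.* Let
$$\phi_j:=\ln\frac{|\Omega_0|}{|\Omega_j|}-|F_j|\ln\frac1\alpha .$$
Then $\phi_0=0$. Also $\phi_j\ge0$, because every pool in $\Omega_j$ contains $F_j$.

Let $C_j$, $R_j$, and $J_j$ be the values of $C$, $R$, and $J$ when $\Omega_j$ is created. Since $|\Omega_j|\ge(2\alpha)^{|J_j|}|R_j|$ and $|F_j|\ge|F_{j-1}|+|J_j|$,
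$$\phi_j-\phi_{j-1}\le\ln\frac{|\Omega_{j-1}|}{|C_j|}+\ln\frac{|C_j|}{|R_j|}-|J_j|\ln2 .$$
The first term has mean at most $\ln n$, as there are at most $n$ classes. Given $C_j$, the mean of the second term is a lower Riemann sum for $\int_0^1\ln\frac1{1-u}\,du=1$. Summing over $j$ gives $\mathbb E\sum_j|J_j|\le q(1+\ln n)/\ln2$. The claim follows from $|F_q|\le q+\sum_j|J_j|$. □

A *$\beta$-random* subset of $[n]$ includes each index independently with probability $\beta$.

**Lemma 4.2.** *Let $S$ be $\beta$-random. Let $I$ be an independent random set with $|I|\le k$ and $\Pr(J\subseteq I)\le(2\alpha)^{|J|}$ for all $J$. If $2\alpha k\le\beta$, then $S\cup I$ is within total variation distance $\sqrt{\alpha k/\beta}$ of $S$.*

*Proof.* The density of $S\cup I$ with respect to $S$ is $\Lambda(S)=\mathbb E_I[\beta^{-|I|}\mathbb 1(I\subseteq S)]$. For an independent copy $I'$ of $I$,
$$\mathbb E\Lambda^2=\mathbb E\,\beta^{-|I\cap I'|}\le\mathbb E\sum_{J\subseteq I}\beta^{-|J|}\Pr(J\subseteq I')\le\Big(1+\frac{2\alpha}\beta\Big)^k\le1+\frac{4\alpha k}\beta .$$
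Conclude as in Lemma 3.1. □

### 4.3 Algorithm

Fix $\eta\in(0,1/2]$, and set
$$k:=\Big\lceil \frac{q\log_2(8n)}{\eta}\Big\rceil,\qquad\beta:=\frac{\eta}{qk}.$$
Let $I_j:=F_j\setminus F_{j-1}$ if $|F_j|\le k$, and $I_j:=\emptyset$ otherwise. The *augmented process* is the ideal process together with the sets $S_j:=S_j^0\cup I_j$. Here the $S_j^0$ are $\beta$-random, and independent of each other and of $U$.

> **Algorithm 4.1**
>
> Initialize: Draw the coins of $\mathcal A$ and independent $\beta$-random sets $S_1,\dots,S_q$. Assign the indices $[n]$ to the stream positions so that $S_1$ comes first, then $S_2\setminus S_1$, and so on.
>
> For $j=1,\dots,q$:
>
> 1. Draw the piece $(\Omega_j,F_j)$ from its conditional law in the augmented process, given the earlier pieces and $S_1,\dots,S_j$. Abort if the conditioning event has probability zero.
> 2. Abort if $|F_j|>k$ or if $I_j$ meets $S_1\cup\dots\cup S_{j-1}$.
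> 3. Query the examples in $I_j$ as they arrive.
>
> Return: the output of $\mathcal A$ on a uniform pool from $\Omega_q$. After an abort, return any classifier.

Step 1 needs only the unlabeled sequence and the labels of $F_{j-1}$, and it guarantees $I_j\subseteq S_j$. After Step 2, therefore, the points of $I_j$ have not yet passed. At the end, all queries of $\mathcal A$ lie in $F_q$, so their answers are known. Thus Algorithm 4.1 is a learner with full lookahead and at most $k$ labels.

### 4.4 Correctness Analysis

**Theorem 4.1.** *Let $\mathcal A$ be any batch learner with $m$ points and $q$ labels, and suppose $n\ge q^3k^2m/\eta^3$. For every distribution $P$, the outputs of Algorithm 4.1 and $\mathcal A$ are within total variation distance $3\eta$. In particular, for fixed $\eta$ and $m\ge2$, it suffices to use $O(q^5m\log^2m)$ points and $O(q\log m)$ labels.*

*Proof.* The assignment of indices does not depend on the data. So the indexed examples $z_1,\dots,z_n$ are iid and independent of $S_1,\dots,S_q$. Condition on these examples and on the coins of $\mathcal A$.

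Consider round $j$ of the augmented process, given the earlier pieces and $S_1,\dots,S_{j-1}$. The pool $U$ is uniform on $\Omega_{j-1}$, which is spread outside $F_{j-1}$, and $I_j\subseteq U\setminus F_{j-1}$. The assumption on $n$ gives $\alpha k/\beta\le\eta^2/q^2$. By Lemma 4.2, the conditional law of $S_j$ is within $\eta/q$ of that of a $\beta$-random set.

The algorithm uses a $\beta$-random set and then draws its piece from the same conditional law as the augmented process. So we can couple the two, round by round, to agree up to any abort in Step 2, except with probability $\eta$.

It remains to bound the two conditions of Step 2 in the augmented process. By Lemma 4.1 and Markov's inequality, $\Pr(|F_q|>k)\le\eta$. The sets $I_j$ are disjoint, have at most $k$ elements in total, and are independent of the $S_i^0$. So some $I_j$ meets an earlier $S_i$ with probability at most $kq\beta=\eta$.

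Hence the algorithm's final pool can be coupled to equal $U$ with probability at least $1-3\eta$. A uniform pool drawn from iid examples is itself an iid sample of size $m$. □

### 4.5 Discussion

For $q=\operatorname{polylog}m$, the worst-case benefit of lookahead arrives abruptly. A window of $m/\operatorname{polylog}m$ points leaves the lower bounds of Section 2 intact, while a window of $m\operatorname{polylog}m$ points brings the cost down to $O(q\log m)$ labels. This supports the diagnosis in [Hsu10] that the advantage of batch mode lies in knowing which other points are available. Given that knowledge and somewhat more unlabeled data, the ability to return to an earlier point saves at most a logarithmic factor.

Two questions remain open. First, when $n$ is a larger power of $m$, we do not know whether the trade-offs of Section 2 are tight. Second, our upper bounds cover learners that must tolerate every label distribution of a given noise level, but our lower bounds rely on a promise about the labels. We have not determined the gap when the batch learner must itself be fully agnostic, as $A^2$ is.

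### 4.6 Bibliographic Notes

The partition in Section 4.2 and its potential function adapt the density-restoring partition of Göös, Pitassi, and Watson [GPW17] from communication complexity. Theorem 4.1 is consistent with the lower bounds for exact emulation in [SH16, SH18], because it is approximate and uses extra labels.
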